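# A Short Proof of the Excess Risk Bound for Federated Multi-task Learning with Augmented Datasets

Claude

*Autonomous unpublished manuscript*

***Abstract*—Liu, Yang and Shen bounded the excess risk of a federated multi-task least squares estimator that reuses the samples of other tasks with label zero. We give a short, self-contained proof of their main theorem. Pairing the normal equation with the estimation error gives one scalar inequality, which yields the bias and variance terms together. The probabilistic part needs only Markov's inequality and one covering lemma. We recover the stated coefficients, sample size condition and success probability, and reduce the factor $k^{3/2}$ in the variance term to $k$, the feature dimension. The original definitions tacitly require each client to split its samples evenly among its tasks. Our proof covers all splits, and an example shows that uneven splits require the definitions to be adjusted.**

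## I. Introduction

In federated multi-task learning (FMTL), clients jointly train predictors for several tasks whose feature distributions differ. In [1], Liu, Yang and Shen propose to add the samples of all other tasks, labeled zero, to the dataset of each task. Their main result [1, Theorem 1] bounds the resulting excess risk by a bias term plus a variance term of order $1/(nm)$, where $n$ is the total sample size and $m$ is the number of tasks per client. The proof is omitted in [1], and we know of no other written proof. Our point of comparison is therefore the standard analysis of random design regression.

In [2], the estimator is written through the inverse Gram matrix and split into bias and variance parts, which are bounded separately using concentration inequalities for random matrices and vectors. In [3], exchangeability and operator convexity replace matrix concentration, but the bounds hold in expectation and concern bounded IID features. Least squares with auxiliary tasks is studied asymptotically in [4], and in expectation for a shared Gaussian design in [5].

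In this work, we neither invert a Gram matrix nor decompose the estimator, and we invoke no concentration theorem for matrices or quadratic forms. The ingredients are classical. Testing optimality against the error is the "basic inequality" method [6], used for multi-task learning in [7]. Lemma 1 below combines [8, Lemmas 5.2 and 5.4], and the main case of Lemma 2 is a weighted version of the argument behind [8, Proposition 5.16 and Theorem 5.39]. Both lemmas are proved in full.

This note makes three contributions:

- First, we reduce [1, Theorem 1] to a single inequality in one scalar unknown.
- Second, we obtain explicit constants and a variance term that is linear in $k$.
- Third, we settle two points left implicit in [1]: how local sample sizes enter the bound, and what its $\mathcal O(\cdot)$ term depends on. Examples show that neither can be ignored.

**Notations.** We write $[N]=\{1,\dots,N\}$ and $\|v\|_{\mathbf\Lambda}^2=v^T\mathbf\Lambda v$. For matrices, $\|\cdot\|$ is the spectral norm and $\preceq$ is the positive semidefinite order.

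## II. Problem Formulation

The setting is that of [1]. There are $N$ clients and $M$ tasks. Client $i$ performs a set $\mathcal C_i$ of $m$ tasks, and $\mathcal I^c=\{i:c\in\mathcal C_i\}$. For each $c\in\mathcal C_i$, client $i$ holds a local dataset of $n_i^c$ samples. Put $n_i=\sum_c n_i^c$, $n^c=\sum_i n_i^c$ and $n=\sum_i n_i$.

The common representation is known, so we work directly with features $z\in\mathbb R^k$. All features are independent. Those of task $c$ at client $i$ have distribution $Q^c_{i,Z}$ and second moment $\mathbf\Lambda_i^c=\mathbb E[zz^T]$, and they form the columns of a matrix $\mathbf Z_i^c$. The test features of task $c$ have second moment $\bar{\mathbf\Lambda}^c$. The aggregation weights satisfy $\beta_i^c\ge0$ and $\sum_i\beta_i^c=1$, as in [1, (10)].

## III. Multi-task Linear Regression

A sample of task $c$ has label $y=\langle z,w_c^*\rangle+\epsilon$, where the noise variables are independent of each other and of the features. The excess risk of $w$ on task $c$ is $\|w-w_c^*\|^2_{\bar{\mathbf\Lambda}^c}$.

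**Assumptions.** These are the four assumptions of [1, Theorem 1].

*Assumption 1:* The noise is centered, with $\mathbb E e^{\lambda\epsilon}\le e^{\lambda^2\sigma_\epsilon^2/2}$ for all real $\lambda$.

*Assumption 2:* For every feature $z$ and unit vector $v$, the sub-gaussian norm of $\langle z,v\rangle$ is at most $K$. Thus $\mathbb E\exp(\langle z,v\rangle^2/(CK^2))\le2$ for an absolute constant $C$ [8, Lemma 5.5 and Remark 5.6].

*Assumption 3:* Each $\mathbf\Lambda_i^c$ is invertible, and so is each $\mathbf Z_i^c(\mathbf Z_i^c)^T$ with probability one.

*Assumption 4:* Every feature $z$ of a task other than $c$ satisfies $\mathbb E\langle z,w_c^*\rangle^2\le\Delta$.

**Augmented Datasets.** Fix a task $c$ and index all samples by $j\in[n]$. Let $\mathcal J_1$ contain the samples of task $c$, and let $\mathcal J_0$ contain the rest. Give a sample at client $i$ the weight $p_j=\beta_i^c/n_i$. Then

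$$\sum_j p_j=1,\qquad p_j\le \frac{a_\beta^c}{n},\qquad\text{where } a_\beta^c:=\max_i\frac{\beta_i^c}{n_i/n}. \tag{1}$$

The estimator $\hat w_c$ of [1, (7)] minimizes

$$\sum_{j\in\mathcal J_1}p_j\big(\langle z_j,w\rangle-y_j\big)^2+\sum_{j\in\mathcal J_0}p_j\langle z_j,w\rangle^2. \tag{2}$$

For $j\in[n]$ and $r\in\{0,1\}$, define

$$\mathbf\Lambda_j=\mathbb E[z_jz_j^T],\qquad \mathbf G_r=\sum_{j\in\mathcal J_r}p_jz_jz_j^T,\qquad \mathbf\Sigma_r=\mathbb E\,\mathbf G_r .$$

## IV. Excess Risk Upper Bound

### A. Statement of the bound

Let $\pi_i^{c'}=mn_i^{c'}/n_i$, and set

$$\mathbf\Lambda_\beta^c=\sum_{i\in\mathcal I^c}\beta_i^c\pi_i^c\mathbf\Lambda_i^c=m\mathbf\Sigma_1,\qquad
\mathbf\Lambda_\beta^{\setminus c}=\sum_{i\in[N]}\beta_i^c\sum_{c'\in\mathcal C_i\setminus c}\pi_i^{c'}\mathbf\Lambda_i^{c'}=m\mathbf\Sigma_0. \tag{3}$$

If each client splits its samples evenly among its tasks, then $\pi\equiv1$ and these are exactly the matrices of [1]. The client sizes $n_i$ may still differ. The next definitions, also from [1], presuppose that both matrices are invertible:

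$$\tilde{\mathbf\Gamma}_\beta^c=(\bar{\mathbf\Lambda}^c)^{1/2}(\mathbf\Lambda_\beta^c)^{-1/2},\qquad
\mathbf\Gamma_\beta^c=(\mathbf\Lambda_\beta^c)^{1/2}\big(\mathbf\Lambda_\beta^{\setminus c}/m\big)^{-1/2}.$$

We abbreviate $g=\|\mathbf\Gamma_\beta^c\|^2$ and $h=\|(\mathbf\Gamma_\beta^c)^{-1}\|^2$.

Two parameters govern the lower-order term. Let $\kappa\ge1$ be the smallest number, and $\rho$ any number, such that

$$\mathbb E\exp\left(\frac{\langle z_j,v\rangle^2}{\kappa\|v\|^2_{\mathbf\Lambda_j}}\right)\le2,\qquad p_j\mathbf\Lambda_j\preceq\frac{\rho}{|\mathcal J_r|}\mathbf\Sigma_r \tag{4}$$

for all $v\neq0$, $r\in\{0,1\}$ and $j\in\mathcal J_r$.

These are not additional assumptions. Assumptions 2 and 3 make $\kappa$ finite, and $\kappa=8/3$ for centered Gaussian features. The number $\rho$ compares one sample's contribution to $\mathbf\Sigma_r$ with the average contribution. Since the samples in a local dataset contribute equally, $\rho=n/\min_{i,\,c'\in\mathcal C_i}n_i^{c'}$ works for all weights.

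*Theorem 1:* Fix constants $b_2\ge1$ and $b_3\ge412$. Let Assumptions 1–4 hold, and suppose that

$$\delta_{c,k}:=10\sqrt{\frac{b_2k}{n^c}}\le\frac12,\qquad \delta'_{c,k}:=10\sqrt{\frac{b_3k}{n-n^c}}\le\frac12.$$

Then, with probability at least $1-3e^{-100k}$,

$$\|\hat w_c-w_c^*\|^2_{\bar{\mathbf\Lambda}^c}\le2\left(C^{\rm bias}_{\beta,c}\Delta+\frac{LC^{\rm var}_{\beta,c}}{m}\right)\big(1+\mathcal O(\delta_{c,k}+\delta'_{c,k})\big), \tag{5}$$

where

$$L=\frac{b_3\sigma_\epsilon^2k^{3/2}}{n},\qquad C^{\rm var}_{\beta,c}=a_\beta^c\,g^2\|\tilde{\mathbf\Gamma}_\beta^c\|^2,\qquad C^{\rm bias}_{\beta,c}=\frac{hg^2\|\tilde{\mathbf\Gamma}_\beta^c\|^2}{g^2/m^2+g/m+1}.$$

The implied constant depends only on the feature distributions and $\rho$. The bound also holds with $k$ in place of $k^{3/2}$.

*Remark 1:* For even splits, (5) is [1, Theorem 1]. For uneven splits, it is false in general without the factors $\pi$ in (3). The dependence of the implied constant is unspecified in [1], and neither of the two dependencies above can be removed. Section V proves these claims.

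### B. Two lemmas

*Lemma 1:* Let $\mathbf\Sigma$ be a fixed positive definite $k\times k$ matrix, and let $\mathbf D$ be a random symmetric one. Suppose that $\mathbb P(|v^T\mathbf Dv|>t)\le2e^{-103k}$ whenever $\|v\|_{\mathbf\Sigma}=1$. Then, with probability at least $1-e^{-100k}$, we have $|v^T\mathbf Dv|\le2t\|v\|^2_{\mathbf\Sigma}$ for all $v$.

*Proof:* Change coordinates so that $\mathbf\Sigma=\mathbf I$, and let $\mathcal N$ be a maximal $1/4$-separated subset of the unit sphere. The open balls of radius $1/8$ around its points are disjoint and lie in a ball of radius $9/8$, so $|\mathcal N|\le9^k$. Every unit vector $v$ is within $1/4$ of some $v'\in\mathcal N$, and

$$|v^T\mathbf Dv-v'^T\mathbf Dv'|=|(v-v')^T\mathbf D(v+v')|\le\|\mathbf D\|/2.$$

Hence $\|\mathbf D\|\le2\max_{v'\in\mathcal N}|v'^T\mathbf Dv'|$. This exceeds $2t$ with probability at most $2\cdot9^ke^{-103k}\le e^{-100k}$. ∎

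*Lemma 2:* Let $r\in\{0,1\}$ and $\tau_r=41\kappa\sqrt{\rho k/|\mathcal J_r|}$. With probability at least $1-e^{-100k}$,

$$(1+R\tau_r)^{-1}\mathbf\Sigma_r\preceq\mathbf G_r\preceq(1+R\tau_r)\mathbf\Sigma_r,$$

where $R\ge2$ depends only on the feature distributions and $\rho$. If $\tau_r\le1/2$, one can take $R=2$.

*Proof:* Suppose first that $\tau_r\le1/2$. Fix $v$ with $\|v\|_{\mathbf\Sigma_r}=1$, and for $j\in\mathcal J_r$ put

$$q_j=p_j\|v\|^2_{\mathbf\Lambda_j},\qquad X_j=\frac{\langle z_j,v\rangle^2}{\kappa\|v\|^2_{\mathbf\Lambda_j}},\qquad S=\sum_{j\in\mathcal J_r}q_j(X_j-\mathbb EX_j).$$

Then $v^T(\mathbf G_r-\mathbf\Sigma_r)v=\kappa S$ and $\sum_jq_j=1$. By (4), $\mathbb Ee^{X_j}\le2$ and $q_j\le q:=\rho/|\mathcal J_r|$.

For $|\mu|\le1$ and $x\ge0$, the exponential series gives $e^{\mu x}\le1+\mu x+\mu^2(e^x-1)$. Hence

$$\mathbb Ee^{\mu X_j}\le1+\mu\mathbb EX_j+\mu^2\le e^{\mu\mathbb EX_j+\mu^2}.$$

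Let $\lambda=\sqrt{103kq}$, so that $4\kappa\lambda\le\tau_r$ and in particular $\lambda\le1$. Taking $\mu=\pm\lambda q_j/q$, and using independence and $\sum_jq_j^2\le q$, we get $\mathbb Ee^{\pm\lambda S/q}\le e^{\lambda^2/q}$. By Markov's inequality,

$$\mathbb P(|S|>2\lambda)\le2e^{-\lambda^2/q}=2e^{-103k}.$$

Lemma 1 with $t=2\kappa\lambda$ gives $(1-\tau_r)\mathbf\Sigma_r\preceq\mathbf G_r\preceq(1+\tau_r)\mathbf\Sigma_r$ with the required probability. Since $1-\tau_r\ge(1+2\tau_r)^{-1}$, the claim holds with $R=2$.

If $\tau_r>1/2$, then $|\mathcal J_r|<(82\kappa)^2\rho k$. So the local datasets in $\mathcal J_r$ have only finitely many possible sizes. For each choice of sizes satisfying Assumption 3, their matrices $\mathbf Z_i^{c'}(\mathbf Z_i^{c'})^T/n_i^{c'}$ are almost surely positive definite. For $H$ large enough, they therefore all lie between $H^{-1}\mathbf\Lambda_i^{c'}$ and $H\mathbf\Lambda_i^{c'}$ with probability at least $1-e^{-100k}$. One $H\ge1$ serves all the finitely many choices. Multiply by $\beta_i^cn_i^{c'}/n_i$, sum, and take $R=2H$. ∎

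### C. Proof of Theorem 1

Put $\xi=\sum_{j\in\mathcal J_1}p_j\epsilon_jz_j$ and $\eta^2=412\,\sigma_\epsilon^2ka_\beta^c/n$. Condition on the features, noting that $\mathbf G_1$ is almost surely positive definite. If $\|v\|_{\mathbf G_1}=1$, then Assumption 1 and (1) give

$$\mathbb Ee^{\lambda\langle v,\xi\rangle}\le\exp\Big(\frac{\lambda^2\sigma_\epsilon^2}{2}\sum_{j\in\mathcal J_1}p_j^2\langle z_j,v\rangle^2\Big)\le\exp\Big(\frac{\lambda^2\sigma_\epsilon^2a_\beta^c}{2n}\Big).$$

Markov's inequality with the optimal $\lambda$ yields $\mathbb P(\langle v,\xi\rangle^2>\eta^2/2)\le2e^{-103k}$. Apply Lemma 1 conditionally to $\mathbf D=\xi\xi^T$, and apply Lemma 2 for $r=0,1$. With probability at least $1-3e^{-100k}$,

$$|\langle v,\xi\rangle|\le\eta\|v\|_{\mathbf G_1}\ \text{ for all }v,\qquad \theta^{-1}\mathbf\Sigma_r\preceq\mathbf G_r\preceq\theta\mathbf\Sigma_r\ \text{ for }r=0,1, \tag{6}$$

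where $\theta=1+R\max(\tau_0,\tau_1)$. The rest of the proof is deterministic.

Let $u=\hat w_c-w_c^*$. The normal equation of (2) is $(\mathbf G_1+\mathbf G_0)u=\xi-\mathbf G_0w_c^*$. Pairing it with $u$, and using (6) and Cauchy–Schwarz, gives

$$\|u\|^2_{\mathbf G_1}+\|u\|^2_{\mathbf G_0}\le\eta\|u\|_{\mathbf G_1}+\|w_c^*\|_{\mathbf G_0}\|u\|_{\mathbf G_0}. \tag{7}$$

Let $s=\|u\|_{\mathbf\Lambda_\beta^c}$. By (3), the definitions of $g$ and $h$, Assumption 4 and (1),

$$\|u\|^2_{\mathbf\Sigma_1}=\frac{s^2}{m},\qquad\frac{s^2}{g}\le\|u\|^2_{\mathbf\Sigma_0}\le hs^2,\qquad\|w_c^*\|^2_{\mathbf\Sigma_0}\le\Delta. \tag{8}$$

Substituting (6) and (8) into (7) gives

$$\frac1\theta\Big(\frac1m+\frac1g\Big)s^2\le\theta\Big(\frac{\eta}{\sqrt m}+\sqrt{h\Delta}\Big)s.$$

Solve for $s$, square, and use $\|u\|_{\bar{\mathbf\Lambda}^c}\le\|\tilde{\mathbf\Gamma}_\beta^c\|s$ to obtain

$$\|\hat w_c-w_c^*\|^2_{\bar{\mathbf\Lambda}^c}\le2\theta^4\,\frac{g^2\|\tilde{\mathbf\Gamma}_\beta^c\|^2}{(1+g/m)^2}\left(h\Delta+\frac{412\,\sigma_\epsilon^2k\,a_\beta^c}{nm}\right). \tag{9}$$

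Now $(1+g/m)^2\ge g^2/m^2+g/m+1\ge1$. Also $\theta\le1+4.1R\kappa\sqrt\rho\,(\delta_{c,k}+\delta'_{c,k})$ and $\delta_{c,k}+\delta'_{c,k}\le1$, so $\theta^4=1+\mathcal O(\delta_{c,k}+\delta'_{c,k})$. Thus (9) implies (5), even with $k$ in place of $k^{3/2}$. ∎

*Remark 2:* If $\kappa$ and $\rho$ are treated as absolute constants, we may also require $b_2,b_3\ge17\kappa^2\rho$. Then $\tau_1\le\delta_{c,k}$ and $\tau_0\le\delta'_{c,k}$, so only the first case of Lemma 2 occurs. The last factor in (5) can then be taken to be $1+30(\delta_{c,k}+\delta'_{c,k})$.

*Remark 3:* The matrices of [1] can be kept for uneven splits, at a cost. If every $\pi_i^{c'}$ lies in $[1/\omega,\omega]$, deleting these factors from (3) preserves (8), and it preserves (6) with $\omega\theta$ in place of $\theta$. The bound as printed in [1] therefore holds up to a factor $\omega^4$. It holds unchanged if $\omega=1+\mathcal O(\delta_{c,k}+\delta'_{c,k})$.

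## V. The Role of Sample Sizes, Weights and Distributions

We now justify Remark 1. Take $k=1$, $M=m=2$, $c=1$, $w_1^*=1$, $w_2^*=0$ and $\sigma_\epsilon=0$. Let $\mathbf\Lambda_i^1=\bar{\mathbf\Lambda}^1=4$ and $\mathbf\Lambda_i^2=\Delta=1$. The definitions of [1] give $\tilde{\mathbf\Gamma}_\beta^c=1$, $g=8$ and $h=1/8$, so the right side of (5) is

$$\tfrac{16}{21}\big(1+\mathcal O(\delta_{c,k}+\delta'_{c,k})\big).$$

The actual excess risk is $4\mathbf G_0^2/(\mathbf G_0+\mathbf G_1)^2$, which is at least $1$ whenever $\mathbf G_0\ge\mathbf G_1$. In each example below, Assumptions 1–4 hold and $\delta_{c,k}+\delta'_{c,k}\to0$ as $n\to\infty$.

*Example 1 (uneven split):* One client holds $n/5$ samples of task 1 with features $\pm2$, and $4n/5$ samples of task 2 with features $\pm1$. Then $\mathbf G_0=\mathbf G_1$ surely. Hence the factors $\pi$ cannot be dropped from (3).

*Example 2 (concentrated weights):* Task 1 has features $\pm2$, and task 2 has standard normal features. One client has weight $1$ and one sample per task. A second has weight $0$ and holds the other samples, evenly split. Then $\mathbf G_0\ge\mathbf G_1$ exactly when one standard normal variable has magnitude at least $2$. This has probability above $0.04$ for every $n$, so the implied constant cannot depend on the feature distributions alone.

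*Example 3 (rare large features):* One client splits its samples evenly, so $\rho=1$ is admissible. Task 2 has features $\pm1$. For task 1, $z^2=3n+1$ with probability $1/n$, and $z^2=1$ otherwise. Then $\mathbf G_0=\mathbf G_1$ with probability $(1-1/n)^{n/2}\ge1/2$, so the implied constant cannot depend on $\rho$ alone.

## VI. Conclusions

We derived the excess risk bound of [1] from the normal equation and three uses of one covering lemma. The proof also explains the $1/m$ gain: the samples of all tasks contribute to the left side of (7), while noise enters only through those of the target task. The same argument gives a variance term linear in $k$ and handles arbitrary local sample sizes.

## References

[1] R. Liu, J. Yang, and C. Shen, "Exploiting feature heterogeneity for improved generalization in federated multi-task learning," in *IEEE International Symposium on Information Theory*, 2023.

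[2] D. Hsu, S. M. Kakade, and T. Zhang, "Random design analysis of ridge regression," *Foundations of Computational Mathematics*, vol. 14, no. 3, pp. 569–600, 2014.

[3] J. Mourtada and L. Rosasco, "An elementary analysis of ridge regression with random design," *arXiv preprint arXiv:2203.08564*, 2022.

[4] F. Yang, H. R. Zhang, S. Wu, C. Ré, and W. J. Su, "Precise high-dimensional asymptotics for quantifying heterogeneous transfers," *arXiv preprint arXiv:2010.11750*, 2020.

[5] M. Liu, C. Jung, R. Li, X. Feng, and H. Zhao, "Expectation error bounds for transfer learning in linear regression and linear neural networks," *arXiv preprint arXiv:2603.28739*, 2026.

[6] S. van de Geer, *Empirical Processes in M-Estimation*. Cambridge University Press, 2000.

[7] S. S. Du, W. Hu, S. M. Kakade, J. D. Lee, and Q. Lei, "Few-shot learning via learning the representation, provably," *arXiv preprint arXiv:2002.09434*, 2020.

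[8] R. Vershynin, "Introduction to the non-asymptotic analysis of random matrices," *arXiv preprint arXiv:1011.3027*, 2010.
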